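# A Golden-Ratio Barrier for Conjectural Online Learning: Exact Discount Thresholds in Alternating-Move Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjectural online learning (COL), due to Li, Hammar, Stadler and Zhu, lets a player learn its opponent's lookahead horizon and respond by rollout. Its equilibrium guarantee assumes that play converges. We determine how far this assumption can be removed in finite, fully observed, zero-sum games with alternating moves, when the critic is exact and closed-loop rollouts are computed at every state. If the discount factor is below $(\sqrt5-1)/2$, the learner's strategy is optimal after finitely many steps, whatever horizons it conjectures. This constant cannot be increased. More generally, for every fixed pair of own and conjectured horizons we give an explicit threshold. Below it COL solves every such game. Above it some game makes COL cycle under every tie-breaking rule, even when all its forecasts are exact. Long horizons do not remove the barrier: if both are at least three steps, a six-state game cycles at every discount factor above $0.683$.

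## I. Introduction

COL [1] is an online method for stochastic games with asymmetric information. At each step a forecaster samples a lookahead horizon for the opponent and simulates the opponent's rollout. A critic evaluates the resulting pair of strategies, and an actor answers with a rollout of its own.

For repeated games with myopic players, [1, Cor. 1] states that the empirical strategy profile, *if it converges*, converges to a Berk-Nash equilibrium [3]. Last-iterate convergence is left open. The experiments in [1] use a zero-sum stochastic game, in which COL is stable while best-response dynamics oscillate. This suggests the question: *for which horizons and discount factors does the forecaster-actor-critic loop reach an equilibrium?*

Rollout produces pure strategies, so with simultaneous moves the loop already cycles in matching pennies. We therefore study fully observed zero-sum games with alternating moves, where pure optimal strategies exist. Counterexamples in this class also limit any theorem for more general games. **The contributions** are as follows, for an exact critic and closed-loop rollouts at every state.

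1. We prove that the last iterate is eventually optimal under every forecaster when $\gamma<(\sqrt5-1)/2$ (Theorem 1). No larger constant works.
2. We find the exact discount threshold for every fixed pair of horizons (Theorem 2). It is below $0.683$ whenever both horizons are at least three steps. It tends to one when one horizon is at most two steps and the other grows.
3. Above the threshold, we show that the empirical profile can converge to a non-equilibrium although every forecast is correct (Corollary 2).

## II. Alternating-Move Stochastic Game

Player $0$ is the learner and player $1$ is the opponent. Player indices are read modulo $2$. The finite state space is $\mathcal S_0\sqcup\mathcal S_1$. At $s\in\mathcal S_i$, player $i$ chooses an action $\alpha$ from a finite set and pays $c(s,\alpha)$ to the other player. The next state lies in $\mathcal S_{i+1}$ and has law $f(\cdot\mid s,\alpha)$. States and actions are observed. Each move is discounted by $\gamma\in(0,1)$, and we write
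$$g\triangleq\gamma^2 .$$

The value of a state always means the cost-to-go of the player who moves there. For a function $u$ on $\mathcal S_{i+1}$ and a stationary strategy $\sigma$ of player $i$, put
$$Q_u(s,\alpha)\triangleq c(s,\alpha)-\gamma\sum_{s'}f(s'\mid s,\alpha)u(s'),$$
$$Tu(s)\triangleq\min_\alpha Q_u(s,\alpha),\qquad T_\sigma u(s)\triangleq Q_u(s,\sigma(s)).$$
Each operator $F\in\{T,T_\sigma\}$ reverses order and satisfies
$$\max(Fu-Fu')\le\gamma\max(u'-u).\tag{1}$$
The value $V$ of the game is the unique solution of $V=TV$ [4].

### A. The Forecaster-Actor-Critic Loop

At time $t$, Algorithm 1 of [1] samples a horizon $\widehat\ell_t$ from a posterior on a finite set $\Theta$. It improves its previous forecast by an $\widehat\ell_t$-step rollout against its own previous strategy. It then improves its own strategy by an $\ell$-step rollout against the new forecast.

**Assumption 1.** The critic is exact. Rollouts are computed at every state and optimize in closed loop.

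The critic evaluates whole strategies, so rollouts must be defined at every state. The closed-loop reading agrees with the description of rollout through value iteration in [2]. Assumption 1 holds throughout.

Write $\sigma_{2t-1}$ for the forecast and $\sigma_{2t}$ for the learner's strategy at time $t$. Thus $\sigma_p$ belongs to player $p$, and we call $p$ a *phase*. A horizon of $\ell$ steps contains $\lceil\ell/2\rceil$ own moves, and we call this number its *depth*. The depths are
$$a_{2t}=\lceil\ell/2\rceil,\qquad a_{2t-1}=\lceil\widehat\ell_t/2\rceil .$$

The critic evaluates the pair $(\sigma_p,\sigma_{p-1})$ by solving
$$u_p^0=T_{\sigma_p}w_{p+1}^0,\qquad w_{p+1}^0=T_{\sigma_{p-1}}u_p^0 .$$
The lookahead values are
$$w_{p+1}^h=Tu_p^{h-1},\qquad u_p^h=T_{\sigma_p}w_{p+1}^h\qquad(h\ge1).$$
Both $u_p^h$ and $w_p^h$ are functions on $\mathcal S_p$. In words, $u_p^h$ is the cost of $\sigma_p$ when the other player optimizes its next $h$ moves and then returns to $\sigma_{p-1}$. Since $w_{p+1}^1\le w_{p+1}^0$, the functions $w_{p+1}^h$ are nonincreasing in $h$ and the functions $u_p^h$ are nondecreasing.

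Starting from base strategies $\sigma_1,\sigma_2$, the loop is
$$\sigma_p(s)\in\arg\min_\alpha Q_{u_{p-1}^{a_p-1}}(s,\alpha),\qquad p\ge3.\tag{2}$$
The actual opponent affects (2) only through the sampled depths.

The limit $u_p^\infty$ is the cost of $\sigma_p$ against a best response. The *exploitability* of $\sigma_p$ is
$$Y_p\triangleq\max(u_p^\infty-V)\ge0,$$
and $\sigma_p$ is optimal exactly when $Y_p=0$. Depth $\infty$ denotes an exact best response, with $g^\infty=0$.

### B. Policy Iteration in Games

The depth pair $(1,\infty)$ gives the Hoffman-Karp algorithm, which converges for every discount factor [5], [6]. The pair $(\infty,\infty)$ gives alternating best responses, which Condon [7] showed can fail in simple stochastic games. Simultaneous one-step improvement [8] can also fail, as van der Wal showed [9].

The closest work on lookahead is by Winnicki and Srikant [10]. They prove that sufficiently long *minimax* lookahead restores the convergence of the method in [8]. Lookahead in COL is unilateral, because it holds the other player's strategy fixed. Our results show that their conclusion fails for this kind of lookahead. We know of no earlier exact threshold for (2) at finite depths.

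Bayesian learning can also cycle because the model is misspecified [11], [12]. The cycles constructed here need no misspecification.

## III. Discount Thresholds

### A. Convergence under Arbitrary Conjectures

Let $\gamma_\circ\triangleq(\sqrt5-1)/2\approx0.618$, the positive root of $\gamma+\gamma^2=1$.

**Theorem 1.** *Let $\gamma<\gamma_\circ$. In every game of Section II, for all base strategies and every sequence of depths in $\{1,2,\dots,\infty\}$,*
$$Y_p=O\big((\gamma/\gamma_\circ)^{p/3}\big).$$
*In particular, $\sigma_p$ is optimal for all large $p$.*

The theorem holds for every prior, candidate set and actual opponent. If both players use COL, their current strategies form a Nash equilibrium from some time on.

The proof, in Appendix A, tracks the amount by which the cost of a rollout can exceed its planned cost. This excess has two sources: the corresponding excess of the strategy it was planned against, and the change in lookahead values over two phases. Both obey linear inequalities with nonnegative coefficients.

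### B. The Exact Threshold for Each Pair of Horizons

Suppose the sampled horizon is eventually constant. Let the learner's depth be $a$ and the conjectured depth be $b$, both finite. Put $r_d\triangleq g^d/(1-g^d)$, $m\triangleq\max(a,b)$, and
$$\Phi_{a,b}(\gamma)\triangleq\frac{g\,r_m+\gamma\sqrt{(1-g^{a-1}+r_b)(1-g^{b-1}+r_a)}}{1-g}.\tag{3}$$
The functions $(1-g^{d-1})/(1-g)$ and $r_d/(1-g)$ are power series with nonnegative coefficients. Hence $\Phi_{a,b}$ increases strictly from $0$ to $\infty$ on $(0,1)$. Let $\gamma^\star(a,b)$ be the unique solution of $\Phi_{a,b}(\gamma)=1$.

**Theorem 2.** *Let the depths in (2) alternate between $a$ and $b$.*

*(i) If $\gamma<\gamma^\star(a,b)$, then $Y_p=O((\gamma/\gamma^\star)^{p/3})$ in every game of Section II and for all base strategies. In particular, $\sigma_p$ is optimal for all large $p$.*

*(ii) If $\gamma>\gamma^\star(a,b)$, there are such a game and base strategies for which $(\sigma_p)$ is periodic, no $\sigma_p$ is optimal, and every minimizer in (2) is unique.*

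Part (i) is proved in Appendix A. For part (ii), Appendix B builds a game modeled on the equality cases of that proof. In each phase a player pays to enter a region where the other player is making mistakes. The other player then corrects those mistakes and pays to exploit the new ones.

| $\gamma^\star(a,b)$ | $b=1$ | $b=2$ | $b=5$ | $b\to\infty$ |
|---|---|---|---|---|
| $a=1$ | 0.618 | 0.679 | 0.775 | 1 |
| $a=2$ | 0.679 | 0.640 | 0.663 | 0.667 |
| $a=5$ | 0.775 | 0.663 | 0.620 | 0.620 |
| $a\to\infty$ | 1 | 0.667 | 0.620 | 0.618 |

*Table 1: Thresholds from (3), rounded. Deeper lookahead can lower the threshold.*

**Corollary 1.**

*(i) $\gamma^\star(a,b)\ge\gamma_\circ$, with equality at $a=b=1$ and in the limit $a,b\to\infty$.*

*(ii) If $a,b\ge2$, then $\gamma^\star(a,b)<0.683$.*

*(iii) For $a=1$, the shortest conjectured horizon that guarantees eventual optimality in all games of Section II is*
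$$(3+o(1))\,\frac{1}{1-\gamma}\ln\frac1{1-\gamma}\qquad\text{as }\gamma\to1 .$$

*Proof.* The inequality in (i) follows from Theorems 1 and 2(ii). Substitution gives $\Phi_{1,1}(\gamma_\circ)=1$, and $\Phi_{a,b}(\gamma)\to\gamma/(1-g)$ as $a,b\to\infty$. Part (ii) follows from Theorem 2(i) and Proposition 1 below with $n=2$.

For (iii), put $\varepsilon=1-g$. Since $g/\varepsilon\le1-g^{b-1}+r_1\le1/\varepsilon$,
$$g\sqrt{r_b/\varepsilon^3}\le\Phi_{1,b}\le r_b/\varepsilon+\sqrt{r_b/\varepsilon^3}.$$
So $\Phi_{1,b}<1$ if $r_b\le\varepsilon^3/4$, and $\Phi_{1,b}>1$ if $r_b>\varepsilon^3/g^2$. The transition therefore occurs at $\gamma^{2b}\asymp(1-\gamma)^3$, and the horizon is $2b-1$ or $2b$. ∎

### C. Equilibrium Analysis

We now include the Bayesian forecaster. The *$\ell^\circ$-rollout opponent* is the opponent that the conjecture $\ell^\circ$ describes. It starts from $\sigma_1$ and at each time improves its strategy by an $\ell^\circ$-step rollout against the learner's previous strategy. The empirical profile records the relative frequency of each action in each state.

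**Corollary 2.** *Fix a horizon $\ell$, a finite set $\Theta\ni\ell^\circ$, a full-support prior and a deterministic, time-independent tie-breaking rule. Let $\gamma>\gamma^\star(\lceil\ell/2\rceil,\lceil\ell^\circ/2\rceil)$. There are a game of Section II and base strategies such that, against the $\ell^\circ$-rollout opponent, the following hold together with positive probability:*

- *every forecast equals the opponent's actual strategy;*
- *the learner's strategy is never optimal;*
- *the empirical profile converges to a profile that is not a Nash equilibrium.*

*If $\Theta=\{\ell^\circ\}$, the probability is one.*

The proof is in Appendix C. In the limit profile some player is not best responding to the other, which is what Berk-Nash optimality requires when conjectures are correct. Thus the implication in [1, Cor. 1] does not extend to stochastic games.

Learning the right horizon can even be harmful. By Corollary 1(iii), a depth-one learner that always assumes a sufficiently far-sighted opponent reaches an optimal strategy. By Corollary 2, the same learner can cycle if it infers a short true horizon.

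## IV. Case Study: A Ring Game

The states are $\mathbb Z_{2n+2}$, and state $i$ belongs to player $i$. The mover may step forward for free or step backward at cost $1$. The value is zero, and the only optimal strategy is always to step forward. The game is deterministic, so open-loop and closed-loop rollouts coincide.

**Proposition 1.** *Let $\sigma_p$ step backward at state $p$ and nowhere else. Suppose that*
$$\gamma+\gamma^3+\dots+\gamma^{2n-1}>1$$
*and that all depths are at least $n$, possibly infinite. Then $(\sigma_p)$ is the unique solution of (2) starting from $\sigma_1,\sigma_2$.*

*Proof.* By rotation take $p\equiv0$. Write $y_i=2i$ for $0\le i\le n$, $w^h=w_p^h$ and $a=a_p$. Against $\sigma_{p-1}$, a move and its reply have the following effect.

| State | Forward | Backward |
|---|---|---|
| $y_0$ | to $y_1$, cost $0$ | to $y_n$, cost $1-\gamma$ |
| $y_i$, $0<i<n$ | to $y_{i+1}$, cost $0$ | to $y_i$, cost $1$ |
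| $y_n$ | to $y_n$, cost $-\gamma$ | to $y_n$, cost $1$ |

At $y_n$, forward is strictly better at every depth. The old strategy $\sigma_{p-2}$ steps backward only at $y_n$, so $w^0(y_i)=g^{n-i}/(1-g)$. For $0<i<n$ we have $w^{h-1}(y_i)<1/(1-g)$, and hence
$$1+gw^{h-1}(y_i)>w^{h-1}(y_i)\ge w^h(y_i).$$
So forward is strictly better at these states too. At $y_0$, forward has value $g^nw^{a-n}(y_n)$. Backward has value
$$1-\gamma+gw^{a-1}(y_n)=1-\gamma(1+g+\dots+g^{n-1})+g^nw^{a-n}(y_n),$$
which is strictly smaller. ∎

For $n=2$ the game has six states, and the condition holds for $\gamma\ge0.683$. If $\ell\ge3$ and $\Theta\subseteq\{3,4,\dots\}$, COL then cycles whatever the posterior does. Letting $n$ grow and applying Theorem 1 shows that $\gamma_\circ$ is also the exact threshold for alternating best responses in this class.

## V. Conclusion

In fully observed zero-sum games with alternating moves, exact COL needs no convergence assumption below the threshold given by (3). Above the threshold the loop can cycle, and accurate conjectures do not prevent this. We have not settled the boundary case $\gamma=\gamma^\star(a,b)$, or the thresholds for games in which a player may move twice in a row.

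## Appendix

### A. Full Proof of Theorems 1 and 2(i)

Replace $c(s,\alpha)$ by $Q_V(s,\alpha)-V(s)$. This standard transformation [13] subtracts $V$ from all value functions and leaves (2) unchanged. We may therefore assume that $V=0$, that $c\ge0$, and that every state has an action of cost zero.

We use two elementary facts:
$$u_p^0\le w_p^{a_p},\qquad w_{p+2}^0\le u_p^\infty.\tag{A.1}$$
The first is multistep policy improvement [14]. Indeed,
$$T_{\sigma_p}T_{\sigma_{p-1}}w_p^{a_p}=T_{\sigma_p}u_{p-1}^{a_p}\le T_{\sigma_p}u_{p-1}^{a_p-1}=w_p^{a_p},$$
and $u_p^0$ is the fixed point of the monotone contraction $T_{\sigma_p}T_{\sigma_{p-1}}$. The second says that $\sigma_p$ costs no more against $\sigma_{p+1}$ than against a best response.

Define
$$D_p^h\triangleq\max\,(u_p^h-w_p^{a_p})^+,\qquad N_p\triangleq\max\,(w_p^{a_p}-u_{p-2}^{a_{p-1}-1})^+,$$
$$x_p\triangleq\frac{\gamma D_{p-1}^{a_p-1}+gN_p}{1-g}.$$

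**Lemma 1.** *Let $p\ge7$, and write $a=a_p$, $b=a_{p-1}$. Then*
$$x_p\le\frac{\gamma(1-g^{a-1})}{1-g}\,x_{p-1}+\frac{g}{1-g}\,N_p,\tag{A.2}$$
$$Y_p\le x_p+g^aY_{p-2},\tag{A.3}$$
$$N_p\le g^aY_{p-2}+\gamma g^{b-1}Y_{p-3},\tag{A.4}$$
$$N_p\le g^b(x_{p-2}+N_{p-2})+\gamma g^{b-1}x_{p-3}.\tag{A.5}$$

*Proof.* By (A.1), $D_p^0=0$. For $h\ge1$, use $w_p^a=T_{\sigma_p}u_{p-1}^{a-1}$ and apply (1) twice:
$$\begin{aligned}
\max(u_p^h-w_p^a)&\le\gamma\max(u_{p-1}^{a-1}-w_{p+1}^h)\\
&\le\gamma D_{p-1}^{a-1}+\gamma\max(Tu_{p-2}^{b-1}-Tu_p^{h-1})\\
&\le\gamma D_{p-1}^{a-1}+g\,(D_p^{h-1}+N_p).
\end{aligned}$$
Thus $D_p^h\le(1-g)x_p+gD_p^{h-1}$. This argument is valid for all $p\ge4$ and gives
$$D_p^h\le(1-g^h)x_p\qquad(0\le h\le\infty).\tag{A.6}$$
Applying (A.6) at phase $p-1$ proves (A.2).

Zero-cost actions give $w_p^h\le\gamma\max(-u_{p-1}^{h-1})$. Nonnegative costs give $-u_{p-1}^h\le\gamma\max w_p^h$. Together with (A.1), these yield
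$$w_p^h\le g^hY_{p-2},\qquad -u_{p-1}^h\le\gamma g^hY_{p-2}.$$
The first bound at phase $p$ and the second at phase $p-1$ prove (A.4). The first bound and (A.6) with $h=\infty$ prove (A.3).

For (A.5), let $M=T_{\sigma_{p-2}}T_{\sigma_{p-1}}$. We have $w_p^a\le w_p^0=Mw_p^0$ and $u_{p-2}^h\ge Mu_{p-2}^{h-1}$. Hence
$$\max(w_p^a-u_{p-2}^{b-1})\le g^{b-1}\max(w_p^0-u_{p-2}^0)\le\gamma g^{b-1}\max(w_{p-1}^0-u_{p-1}^0).$$
By (A.1) and (A.6),
$$w_{p-1}^0\le u_{p-3}^\infty\le x_{p-3}+Tu_{p-4}^{a_{p-3}-1},\qquad u_{p-1}^0=T_{\sigma_{p-1}}w_p^0\ge Tu_{p-2}^\infty .$$
Therefore
$$\max(w_{p-1}^0-u_{p-1}^0)\le x_{p-3}+\gamma\max(u_{p-2}^\infty-u_{p-4}^{a_{p-3}-1})\le x_{p-3}+\gamma(x_{p-2}+N_{p-2}),$$
which proves (A.5). ∎

**A comparison argument.** Fix $\bar\gamma\in(\gamma,1)$ and put $\lambda=\gamma/\bar\gamma$. Call a bounded nonnegative sequence $(\bar N_p,\bar x_p,\bar Y_p)$ a *supersolution* if, with coefficients evaluated at $\bar\gamma$, it satisfies at each phase the reverses of (A.2), (A.3) and one of (A.4), (A.5).

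Apart from the coefficient $1$ of $x_p$ in (A.3), each coefficient in Lemma 1 is a power series in $\gamma$ with nonnegative coefficients and no constant term. Its value at $\gamma$ is therefore at most $\lambda$ times its value at $\bar\gamma$.

Suppose the variables from phases $p-3,p-2,p-1$ that occur in the chosen inequalities are at most $C$ times their barred counterparts. Then, in this order,
$$N_p\le\lambda C\bar N_p,\qquad x_p\le\lambda C\bar x_p,\qquad Y_p\le\lambda C\bar Y_p .$$
An initial $C$ exists if those barred variables are positive. Induction then gives $Y_p=O(\lambda^{p/3})$. There are finitely many pure strategies, so $Y_p=0$ eventually.

*Proof of Theorem 1.* Take $\bar\gamma=\gamma_\circ$. In this paragraph $\gamma$ and $g$ are evaluated there, so $1-g=\gamma$. Set
$$\bar Y_p=1,\qquad\bar x_p=1-g^{a_p},\qquad\bar N_p=g^{a_p}+\gamma g^{a_{p-1}-1}.$$
Then (A.3) and (A.4) are equalities. With $a=a_p$ and $b=a_{p-1}$, the reverse of (A.2) reduces to
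$$\gamma g^{a-1}(1-g^b)\ge g^a,$$
which holds because $1-g^b\ge1-g=\gamma$. Only $x$ and $Y$ occur with a delay in these inequalities, and $\bar x,\bar Y>0$. ∎

*Proof of Theorem 2(i).* Take $\bar\gamma=\gamma^\star$ and evaluate all coefficients there. Set
$$\bar x_p=\sqrt{1-g^{a_p-1}+r_{a_{p-1}}},\qquad\bar Y_p=(1+r_{a_p})\bar x_p,\qquad\bar N_p=r_m\bar x_p+\frac{r_{a_{p-1}}}{\gamma}\,\bar x_{p-1}.$$
These sequences are positive and have period two. The equation $\Phi_{a,b}=1$ makes (A.2) an equality. The identity $g^d(1+r_d)=r_d$ gives equality in (A.3). It also gives equality in (A.4) when $a_p=m$, and in (A.5) when $a_{p-1}=m$. ∎

### B. Full Proof of Theorem 2(ii)

Let $\gamma'>\gamma^\star(a,b)$ be the target discount factor. Define $\Phi^K$ by replacing each $r_d$ in (3) with
$$\rho_d\triangleq\sum_{i=1}^Kg^{di}.$$
For a large odd $K$ we have $\Phi^K(\gamma')>1$. By continuity, $\Phi^K(\gamma)=1$ for some $\gamma\in(0,\gamma')$. Steps 1–3 use this $\gamma$. Put
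$$A_p=1-g^{a_p-1}+\rho_{a_{p-1}},\qquad z_p=\sqrt{A_p},\qquad L_p=A_pz_{p-1}.$$
These positive numbers depend only on the parity of $p$, and $\Phi^K(\gamma)=1$ says that
$$\gamma L_p=(1-g-g\rho_m)z_p.\tag{B.1}$$

**Step 1: the game.** Let $P=2K+4$, and read phases modulo $P$. The *sink* is a pair of states, one for each player, that alternate at no cost.

For each $p\in\mathbb Z_P$ and $j\in\{1,\dots,m,\infty\}$ there is a *track* $\Lambda(p,j)$, with positions $0,\dots,2mK+1$ followed by the sink. Even positions belong to player $p-1$ and odd positions to player $p$. Every position has a free action, *pass*, that leads to the next one.

Some positions are *gates*. Each gate has a label, a level and a rank. The track $\Lambda(p,j)$ carries one chain of gates for each player, indexed by $k=0,\dots,K$:

| | Position | Label | Level | Rank for $k=0$ |
|---|---|---|---|---|
| First chain | $2a_{p-1}k$ | $p-1-2k$ | $z_{p-1}\sum_{i=1}^{K-k}g^{a_{p-1}i}$ | $a_p-1$ |
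| Second chain | $1+2mk$ | $p-2k$ | $z_p\sum_{i=1}^{K-k}g^{mi}$ | $j-1$ |

Gates with $k\ge1$ have rank $\infty$, and $\infty-1=\infty$. A gate with label $q$, level $R$ and rank $j$ has one further action, *exit*:

- if $j=0$, it costs $R$ and leads to the sink;
- if $j\ge1$, it costs $R+\gamma L_q$ and leads to position $0$ of $\Lambda(q,j)$.

Let $\sigma_q$ exit exactly at the gates labeled $q$. The construction has three properties.

- **(a)** Every gate has positive level or positive rank. Hence every exit has positive cost.
- **(b)** Consecutive gates of player $q$ are at least $a_q$ of its own moves apart. None of its levels exceeds $\rho_{a_q}z_q$.
- **(c)** Moving forward from a gate labeled $q$, one meets no gate labeled $q-1$ before the next gate of the same chain, or before the sink if there is no next gate.

To check (c), first consider gate $k<K$ of the first chain. Label $q-1$ lies at position $1+2m(k+1)>2a_{p-1}(k+1)$. For $k=K$ this label is absent, since $P=2K+4$. For gate $k$ of the second chain, label $q-1$ lies behind it, at position $2a_{p-1}k$.

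**Step 2: values at gates.** Consider a gate with label $q$, level $R$ and rank $j$. The cost of $\sigma_q$ from this gate is
$$R+(1-g^j)z_q\quad\text{against }\sigma_{q+1},\tag{B.2}$$
$$R\quad\text{against }\sigma_{q-1},\tag{B.3}$$
$$R+(1-g^{\min(h,j)})z_q\quad\text{against $h$ passes followed by }\sigma_{q-1}.\tag{B.4}$$

All three are clear for $j=0$, so let $j\ge1$. The exit leads to a gate labeled $q-1$, where $\sigma_{q+1}$ passes. The next state is a gate with label $q$, level $\rho_mz_q$ and rank $j-1$. By (B.1),
$$R+\gamma L_q+g(\rho_m+1-g^{j-1})z_q=R+(1-g^j)z_q .$$
This proves (B.2) by induction for finite $j$. For $j=\infty$ it shows that (B.2) solves the evaluation equations, whose solution is unique.

Against $\sigma_{q-1}$, apply (B.2) to position $0$ of $\Lambda(q,j)$. That gate has label $q-1$, level $\rho_{a_{q-1}}z_{q-1}$ and rank $a_q-1$, so its value is $L_q$. This cancels the term $\gamma L_q$ in the exit cost and proves (B.3).

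Finally, (B.4) follows from (B.3) by induction on $h$, using the displayed identity with $\min(h,j)$ in place of $j$.

**Step 3: $\sigma_p$ is a valid rollout.** Fix a phase $p$ and write $Q^h=Q_{u_{p-1}^{h-1}}$. We claim that at every gate $\nu$ of player $p$, with level $R$,
$$Q^h(\nu,\text{pass})\le R\le Q^h(\nu,\text{exit})\qquad(1\le h\le a_p).\tag{B.5}$$
We also claim that, for $h=a_p$, both inequalities are equalities if $\nu$ is labeled $p$, and at least one is strict otherwise.

*Passing.* We have $Q^h\le Q^1$. The quantity $Q^1(\nu,\text{pass})$ is the cost of passing and then following $(\sigma_{p-2},\sigma_{p-1})$. Play moves along the track until it reaches a gate labeled $p-1$ or $p-2$.

If there is no such gate, the cost is $0$. If the first one is labeled $p-1$, the cost is at most $0$ by (B.3). Otherwise it is the $i$-th gate after $\nu$ in the same chain, for some $i\ge1$. It has rank $\infty$ and some level $R'$. If the chain has a spacing of $d$ own moves, (B.2) gives the cost
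$$g^{di}(R'+z_p)=R-z_p\sum_{k=1}^{i-1}g^{dk}.$$
This proves the left inequality. It is strict if $R>0$ and $\nu$ is not labeled $p$, because $i=1$ requires that label.

Now let $\nu$ be labeled $p$. By (b), after passing the player has no further choice within its lookahead. By (c), play reaches the next gate of the chain, or reaches the sink if $\nu$ is the last gate and $R=0$. In both cases $Q^{a_p}(\nu,\text{pass})=R$.

*Exiting.* At rank $0$ the value is exactly $R$. For positive rank we use induction on $h$. By (B.5) at smaller depths, passing is optimal there. Let $s$ be the target of the exit. Then $u_{p-1}^{h-1}(s)$ is the cost of $\sigma_{p-1}$ against $h-1$ passes followed by $\sigma_{p-2}$.

In this play nothing is paid before the first exit. If no exit occurs, the cost is $0$. If player $p$ exits first, the cost is at most $0$ by (B.2). If player $p-1$ exits first, then (B.4) and (b) bound its cost from that gate by
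$$(\rho_{a_{p-1}}+1-g^{a_p-1})z_{p-1}=L_p .$$
Hence
$$Q^h(\nu,\text{exit})=R+\gamma L_p-\gamma u_{p-1}^{h-1}(s)\ge R .$$
If $\nu$ is not labeled $p$, then $\sigma_{p-1}$ passes at $s$, and discounting makes this inequality strict. If $\nu$ is labeled $p$ and $h=a_p$, then (B.4) gives equality. Together with (a), this proves both claims.

**Step 4: removing ties.** Keep all costs fixed and raise the discount factor slightly, to some $\gamma''\in(\gamma,\gamma')$. The finitely many strict preferences in (2) persist by continuity. It remains to consider a gate labeled $p$ in phase $p$.

The value of passing comes from the same play as before, since it involves no further choice. Only player $p$ pays along that play. The value is therefore nondecreasing in the discount factor, and strictly increasing if $R>0$.

The value of exiting is at most that of the plan "exit, pass $a_p-1$ times, then follow $\sigma_{p-2}$". At $\gamma$ this plan has value $R$. At rank $0$ its value is constant. At positive rank, player $p-1$ exits $a_p$ times and play reaches the sink, while player $p$ pays only for its initial exit. The plan's value is then strictly decreasing in the discount factor.

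By (a), exiting is strictly better at $\gamma''$. So $\sigma_p$ is the unique solution of (2) in every phase.

**Step 5: reaching the target discount factor.** Use the discount factor $\gamma'$. After every move, with probability $1-\gamma''/\gamma'>0$, *restart* at a uniformly chosen state of the other player.

The new $Q_u$ equals the old one minus $(\gamma'-\gamma'')$ times the mean of $u$. This correction depends on neither the state nor the action. The critic's two equations are therefore solved by adding a constant to each old solution; the two constants satisfy a linear system with determinant $1-\gamma'^2\ne0$. By induction, each $u_p^h$ and $w_p^h$ changes only by a constant. All minimizers in (2) are unchanged.

Passing is free and costs are nonnegative, so $V=0$. Every $\sigma_p$ takes an exit of positive cost at some gate, so $Y_p>0$. The sequence has period $P$. ∎

### C. Full Proof of Corollary 2

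Use the game and base strategies of Appendix B. As long as every forecast is correct, the learner uses $\sigma_{2t}$ and the opponent uses $\sigma_{2t-1}$. The period in time is $P/2=K+2$, which is odd. Each player therefore moves at times in every residue class modulo $P/2$.

Along the cycle, the forecast of each candidate horizon depends only on this residue. Call a candidate *harmful* if its forecast differs from that of $\ell^\circ$ at some residue and some state. Choose distinct times, one for each harmful candidate, at which the opponent moves and the relevant residue occurs.

The posterior mass of $\ell^\circ$ never decreases along the cycle, because it predicts every action. Restarts give positive probability to every state of the mover. So with positive probability the relevant states occur at the chosen times, and $\ell^\circ$ is sampled through the last of these times. Each harmful candidate then receives likelihood zero. All remaining candidates give correct forecasts, and the cycle continues forever. If $\Theta=\{\ell^\circ\}$, this happens surely.

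From then on $(s_t,\ t\bmod P)$ is a finite Markov chain, so the empirical frequencies converge almost surely. For each gate, once every $P$ steps its owner moves using the strategy that exits there. Restarts bound from below the probability of being at that gate at that time. Hence every state has positive limiting frequency, and the limit profile exits with positive probability at every gate.

Each limit strategy therefore has positive cost against an opponent that always passes, from every initial state. An equilibrium strategy of a zero-sum game guarantees the value, which here is zero. The limit profile is thus not a Nash equilibrium. ∎
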